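\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\Coh}{\mathbf{Coh}}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\renewcommand{\wp}{\mathcal{P}}

\begin{document}

\title{How many outcomes coherence needs: Betting schemes and penalty criteria for $k$-monotone capacities}
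\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For probabilities and for belief functions, coherence of an assessment on $n$ events is characterized by a betting scheme, or by a penalty criterion, with at most $2^n$ outcomes. We study what happens when the inclusion-exclusion inequalities of Dempster-Shafer theory are imposed only up to a finite order $k$. We prove that there is an absolute constant $c>0$ such that, for $2\le k\le c\sqrt n$, some family of at most $n$ events has the following property. Every betting scheme with unrestricted stakes, and every quadratic penalty criterion, that exactly characterizes consistency with a $k$-monotone capacity has at least $2^{2^{2^{cn}}}$ outcomes, and every linear system that does so has at least $2^{2^{cn}}$ inequalities. Both bounds are optimal up to the value of $c$. We also prove that, for every fixed $k\ge2$ and events given by propositional formulas, checking consistency is 2-EXPTIME-complete. The same problem is known to be NP-complete for probabilities, belief functions and coherent lower probabilities.

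\medskip
\noindent{\bf Keywords} Coherence $\cdot$ $k$-Monotone capacity $\cdot$ Belief function $\cdot$ Betting scheme $\cdot$ Penalty criterion $\cdot$ Computational complexity
\end{abstract}

\section{Introduction}
An uncertainty calculus is usually defined by axioms on an algebra of events, whereas an agent usually assesses just a few events. For probabilities, de~Finetti's coherence \cite{definetti} closes this gap in three equivalent ways: the assessment solves a certain linear system, it admits no Dutch book, and no rival assessment has a uniformly smaller penalty.

Petturiti and Vantaggi \cite{pv} showed that the three ways remain equivalent in Dempster-Shafer theory \cite{shafer}. Their conditions rest on Jaffray's {\it partially resolving uncertainty} \cite{jaffray}: the agent learns a non-impossible event $B$, and a bet on $E$ is won when $B\subseteq E$. These conditions are operational because the outcomes are few and simple. For $n$ events there are at most $2^n$ ways of settling the bets, and each of them is a list of zeros and ones.

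Belief functions are defined by an infinite sequence of inclusion-exclusion inequalities. Keeping those of order at most $k$ gives Choquet's {\it $k$-monotone capacities} \cite{choquet}. The case $k=2$ is a basic model of robust statistics \cite{hs}, decision theory \cite{schmeidler} and imprecise probability \cite{mmv,walley-lp}. The theory of such capacities is well developed on algebras and on lattices of events \cite{cj,dctm,walley-lp}, so it is natural to ask for coherence conditions on arbitrary families. Since $k$-monotone capacities lie between belief functions and Walley's coherent lower probabilities \cite{walley}, and both of these have simple betting schemes, one might expect a simple answer.

We show that there is none. Coherence conditions in the three forms do exist, but we determine their worst-case size, up to a constant in the top exponent. For $n$ events and every order $k$ between $2$ and a constant multiple of $\sqrt n$, an exact betting scheme or quadratic penalty criterion may need {\it triply} exponentially many outcomes, and an exact linear system may need {\it doubly} exponentially many inequalities (Theorem~\ref{th:size}). Restricting the signs of the stakes, as Walley does, still leaves doubly exponentially many outcomes. For $k\ge n$, on the other hand, coherence is the same as for belief functions.

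There is a computational counterpart. When events are given by propositional formulas, checking coherence is NP-complete for probabilities and belief functions \cite{fhm}, and also for lower probabilities \cite{hp}. We prove that for $k$-monotone capacities, with any fixed $k\ge2$, it is complete for doubly exponential time (Theorem~\ref{th:complexity}). Hence, with no unproved assumption from complexity theory, neither coherence nor incoherence always has a short certificate that can be checked in polynomial time.

The closest earlier work concerns the extension of partial set functions to submodular ones, which is the case $k=2$ up to sign, monotonicity and normalization. Seshadhri and Vondr\'ak \cite{sv} found minimally non-extendible functions defined on exponentially many sets. Bhaskar and Kumar \cite{bk} showed that it suffices to work on the lattice generated by the given sets, and left the complexity of the problem unresolved. Related questions on information inequalities are studied in \cite{hannula}. In these works the sets are listed point by point, and there may be many more sets than points. Our parameter is the number of assessed events, and the difficulty is the opposite one: $n$ values have to control a capacity on exponentially many states, hence on doubly exponentially many events. Our main tool (Theorem~\ref{th:encoding}) shows that they can. It imposes a linear inequality at every configuration of a cellular automaton with about $2^\ell$ cells by assessing only $O(\ell+k^2)$ events.

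The paper is organized as follows. Section~\ref{sec:prelim} recalls what we need about set functions. In Section~\ref{sec:notions} we define the notions of coherence and bound their size from above. Section~\ref{sec:encoding} contains the encoding theorem, and Section~\ref{sec:size} derives the lower bounds from it.

\section{Preliminaries}
\label{sec:prelim}
Let $\A$ be a finite algebra of subsets of a non-empty set $\Omega$. A {\it capacity} is a map $\nu:\A\to[0,1]$ that is non-decreasing with respect to inclusion and has $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. For $k\ge2$, it is {\it $k$-monotone} if, for all $A_1,\ldots,A_k\in\A$,
\begin{equation}
\label{eq:kmon}
\nu\left(\bigcup_{i=1}^kA_i\right)\ge\sum_{\emptyset\ne I\subseteq\{1,\ldots,k\}}(-1)^{|I|+1}\nu\left(\bigcap_{i\in I}A_i\right).
\end{equation}
It is a {\it belief function}, or {\it $\infty$-monotone}, if this holds for every $k$. Treating the atoms of $\A$ as points, we may think of $\A$ as a power set.

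Let now $\Omega$ be finite. The {\it M\"obius inverse} $m_f$ of $f:\wp(\Omega)\to\RR$ is determined by $f(S)=\sum_{B\subseteq S}m_f(B)$. For disjoint $A,S\subseteq\Omega$, the {\it difference} of order $|A|$ is
\begin{equation}
\label{eq:diff}
\Delta_Af(S)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(S\cup B)=\sum_{A\subseteq B\subseteq A\cup S}m_f(B).
\end{equation}
We call $f$ {\it $k$-increasing} if all its differences of order $0,1,\ldots,k$ are non-negative. Chateauneuf and Jaffray \cite{cj} proved that the $k$-monotone capacities on $\wp(\Omega)$ are exactly the $k$-increasing functions with $f(\emptyset)=0$ and $f(\Omega)=1$. The belief functions are the capacities with non-negative M\"obius inverse \cite{shafer}.

A function $f$ is {\it supermodular} if its second differences are non-negative. In that case, for $C\subseteq C'$, the map $K\mapsto f(C'\cup K)-f(C\cup K)$ is non-decreasing on the sets $K$ disjoint from $C'$.

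Given a partition $\Pi$ of a finite set $M$, a function $X:\wp(M)\to\RR$ is {\it $\Pi$-additive} if $X(K)=\sum_{W\in\Pi}X_W(K\cap W)$ for some functions $X_W$. Equivalently, $m_X$ vanishes on every set that meets two blocks of $\Pi$. We shall use the following standard facts.

\begin{lemma}
\label{lem:basic}
Let $X:\wp(M)\to\RR$.
\begin{description}
\item[\it (i)] If $X$ is supermodular and $X(P)+X(M\setminus P)=X(\emptyset)+X(M)$ for every $P$ in a given family, then $X$ is $\Pi$-additive, where $\Pi$ is the partition generated by that family.
\item[\it (ii)] If $X$ is non-negative and $\Pi$-additive, and on each block of $\Pi$ the set $K$ agrees with some zero of $X$, then $X(K)=0$.
\end{description}
\end{lemma}
\begin{proof}
{\it (i)} By supermodularity, $X(K)-X(K\cap P)-X(K\setminus P)+X(\emptyset)$ is non-decreasing in $K$. It vanishes at $\emptyset$ and at $M$, hence everywhere. Thus $m_X$ vanishes on the sets that meet both $P$ and $M\setminus P$.

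{\it (ii)} A zero of $X$ minimizes $X$, so it minimizes each $X_W$ separately. Hence $K$ minimizes every $X_W$, too.
\end{proof}

\section{Notions of coherence for $k$-monotone capacities}
\label{sec:notions}
In this section $\F=\{E_1,\ldots,E_n\}$ is a family of subsets of an arbitrary non-empty set $\Omega$, and $\A_\F$ is the algebra it generates. An {\it assessment} on $\F$ is a vector $\bd\in[0,1]^n$. We start with the consistency notion, where $2\le k\le\infty$.

\begin{definition}
An assessment $\bd$ is {\bf $k$-coherent} if some $k$-monotone capacity $\nu$ on $\A_\F$ has $\nu(E_i)=d_i$ for $i=1,\ldots,n$. The set of $k$-coherent assessments is denoted by $\Coh_k(\F)$.
\end{definition}

The set $\Coh_k(\F)$ is a polytope. If $\Omega$ is finite, we may equivalently ask for a capacity on $\wp(\Omega)$. Indeed, choose a point in each atom of $\A_\F$, and give $S\subseteq\Omega$ the value of the union of the atoms whose chosen point lies in $S$. This extends $\nu$ and preserves \eqref{eq:kmon}.

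The first operational form of coherence is a linear system, possibly with auxiliary unknowns.

\begin{definition}
A {\bf linear system} for $k$-coherence on $\F$ is a finite system of linear equations and weak linear inequalities in $(\bd,\mathbf{x})$ that is solvable in $\mathbf{x}$ exactly when $\bd\in\Coh_k(\F)$. Its {\bf size} is the number of its inequalities.
\end{definition}

For the other two forms we leave the way in which uncertainty is resolved completely free. An {\it outcome} is any vector $\be\in[0,1]^n$, where $e_i$ is the amount paid by a unit bet on $E_i$. Let $\R$ be a non-empty compact set of outcomes.

\begin{definition}
The set $\R$ is a {\bf betting scheme} for $k$-coherence on $\F$ if the $k$-coherent assessments are exactly those $\bd$ such that, for all stakes $\lambda_1,\ldots,\lambda_n\in\RR$,
\begin{equation}
\label{eq:fair}
\max_{\be\in\R}\sum_{i=1}^n\lambda_i(e_i-d_i)\ge0.
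\end{equation}
\end{definition}

\begin{definition}
The set $\R$ is a {\bf penalty criterion} for $k$-coherence on $\F$ if the $k$-coherent assessments are exactly those $\bd$ for which no assessment $\bd^*$ satisfies, for every $\be\in\R$,
$$
\sum_{i=1}^n(e_i-d_i^*)^2<\sum_{i=1}^n(e_i-d_i)^2.
$$
\end{definition}

For $k=\infty$, Theorem~1 in \cite{pv} says that both definitions are met by the following outcomes: for each non-empty $B\in\A_\F$, put $e_i=1$ if $B\subseteq E_i$ and $e_i=0$ otherwise. De~Finetti's conditions for probabilities use only the outcomes coming from atoms. Dutch books over general sets of valuations are considered in \cite{paris}. The next statement is de~Finetti's geometric argument, which we repeat for completeness.

\begin{proposition}
\label{prop:equiv}
The following statements are equivalent:
\begin{description}
\item[\it (i)] $\R$ is a betting scheme for $k$-coherence on $\F$;
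\item[\it (ii)] $\R$ is a penalty criterion for $k$-coherence on $\F$;
\item[\it (iii)] $\R$ is contained in $\Coh_k(\F)$ and contains all its vertices.
\end{description}
\end{proposition}
\begin{proof}
Suppose $\bd$ is a convex combination of outcomes in $\R$. With the same weights, the average gain in \eqref{eq:fair} is $0$, and the average of $\|\be-\bd^*\|^2-\|\be-\bd\|^2$ is $\|\bd^*-\bd\|^2\ge0$. So $\bd$ passes both tests.

Suppose instead that $\bd\notin\conv(\R)$, and let $\bd^*$ be its Euclidean projection on $\conv(\R)$. Then $(\bd-\bd^*)\cdot(\be-\bd^*)\le0$ for all $\be\in\R$. It follows that the stakes $\bd-\bd^*$ always give a negative gain, and that $\bd^*$ always has a smaller penalty. Thus each of the three statements says that $\conv(\R)=\Coh_k(\F)$.
\end{proof}

So betting schemes always exist, and the least number of outcomes is the number of vertices of $\Coh_k(\F)$.

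\begin{example}
Let $\Omega$ have three points and let $\F$ consist of its six non-trivial events. Assess $0$ on singletons and $\frac12$ on pairs. This is $2$-coherent. It is not $\infty$-coherent, since the M\"obius mass of $\Omega$ is $-\frac12$. It is a vertex of $\Coh_2(\F)$, because it is determined by its three zeros and by equality in \eqref{eq:kmon} for any two distinct pairs. Every betting scheme for $2$-coherence therefore has an outcome in which the bets on pairs pay one half.
\hfill$\blacklozenge$
\end{example}

Both measures of size are related to the number of faces.

\begin{lemma}
\label{lem:faces}
If $k$-coherence on $\F$ has a linear system of size $s$, then $\Coh_k(\F)$ has at most $2^s$ non-empty faces. If $\Coh_k(\F)$ has $v$ vertices, then it has at most $v^{n+1}$ non-empty faces.
\end{lemma}
\begin{proof}
Distinct faces have distinct preimages in the polyhedron defined by the system. These preimages are faces, and a non-empty face is determined by the inequalities that are tight on it. For the second claim, a non-empty face is the intersection of the polytope with the affine hull of $n+1$ vertices, not necessarily distinct.
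\end{proof}

Recall that $\bd$ is a {\it coherent lower probability} if it is the lower envelope of a set of probabilities \cite{walley}. Every $k$-coherent assessment is one.

\begin{proposition}
\label{prop:upper}
For every family $\F$ of $n$ events, the following statements hold:
\begin{description}
\item[\it (i)] $\Coh_\infty(\F)$ has at most $2^n$ vertices, and $\Coh_k(\F)=\Coh_\infty(\F)$ for $k\ge n$;
\item[\it (ii)] the coherent lower probabilities on $\F$ form a polytope with at most $2^{O(n^3)}$ vertices;
\item[\it (iii)] for every $k$, $k$-coherence on $\F$ has a linear system of size at most $2^{2^{n+1}}$, and $\Coh_k(\F)$ has at most $2^{2^{2^{n+1}}}$ vertices.
\end{description}
\end{proposition}
\begin{proof}
{\it (i)} The polytope $\Coh_\infty(\F)$ is the convex hull of the $0$--$1$ outcomes described above. Let $\nu$ be $k$-monotone with $k\ge n$. For $I\subseteq\{1,\ldots,n\}$, put $E_I=\bigcap_{i\in I}E_i$, and let $x_I$ be the total M\"obius mass of the sets $B$ with $\{i:B\subseteq E_i\}=I$. Then
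$$
x_I=\sum_{J\,:\,J\cap I=\emptyset}(-1)^{|J|}\nu(E_{I\cup J})\ge0,
$$
by monotonicity and by \eqref{eq:kmon} applied to the events $E_I\cap E_j$, $j\notin I$. Placing each non-zero $x_I$ on a single non-empty such $B$ gives a belief function that agrees with $\nu$ on $\F$.

{\it (ii)} We need probabilities $P_1,\ldots,P_n$ on the at most $2^n$ atoms with $P_j(E_i)\ge P_i(E_i)=d_i$. With slack variables, the admissible $(P_1,\ldots,P_n)$ form a polytope given by $n^2$ equations in at most $n2^n+n^2$ non-negative variables. Each vertex is determined by its support, which has at most $n^2$ elements. A linear image cannot have more vertices.

{\it (iii)} Take the values of $\nu$ as unknowns. There are at most $3^{2^n}$ differences \eqref{eq:diff}, and Lemma~\ref{lem:faces} gives the bound on vertices.
\end{proof}

We are going to show that the crude bounds in {\it (iii)} are essentially attained.

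\section{Encoding local systems by few events}
\label{sec:encoding}
Fix an alphabet $\Sigma=\{0,1\}^b$. For $\ell\ge1$, put $N=3\cdot2^\ell$. A {\it configuration} is a word $w\in\Sigma^{\ZZ_N}$, whose positions $0,\ldots,N-1$ are called {\it cells}. We write $\0$ and $\1$ for the configurations in which all bits are $0$ and all bits are $1$. A rule $\Sigma^3\to\Sigma$ defines, for every $\ell$, a {\it local map} $\tau$ on configurations, where $(\tau w)_j$ is the value of the rule at $(w_{j-1},w_j,w_{j+1})$.

\begin{definition}
A {\bf local system} consists of local maps $\tau_1,\ldots,\tau_r$ over a common alphabet and finitely many integer $p\times r$ matrices $(c_{is})$. For a given $\ell$, a {\bf solution} is a tuple $u=(u_1,\ldots,u_p)$ of non-negative functions on configurations, vanishing at $\0$ and $\1$, such that
\begin{equation}
\label{eq:local}
\sum_{i=1}^p\sum_{s=1}^rc_{is}\,u_i(\tau_sw)\ge0
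\end{equation}
for every configuration $w$ and each of the matrices.
\end{definition}

A local system has doubly exponentially many unknown values, as a function of $\ell$. The next theorem expresses it through a number of events that is linear in $\ell$.

\begin{theorem}
\label{th:encoding}
For every local system there is a constant $\gamma$ with the following property. Let $\ell\ge1$, let $k\ge2$ be finite, and let $w^*\notin\{\0,\1\}$ be a configuration. There are a family of $n\le\gamma(\ell+k^2)$ events in a finite set, integers $a_1,\ldots,a_n$ and a positive integer $q\le2^{\gamma k\ell}$ such that the vectors
$$
\bd(\bt)=\frac1q\,(a_1+t_1,\ldots,a_p+t_p,a_{p+1},\ldots,a_n),\qquad\bt\in\RR^p,
$$
satisfy:
\begin{description}
\item[\it (i)] if some solution with values in $[0,1]$ has $u(w^*)=\bt$, then $\bd(\bt)$ is $k$-coherent;
\item[\it (ii)] if $\bd(\bt)$ is $k$-coherent, then some solution has $u(w^*)=\bt$.
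\end{description}
Moreover, if $w^*$ is constant outside its first $\ell$ cells, then the integers, and propositional formulas for the events, can be computed in time polynomial in $k$ and $\ell$.
\end{theorem}

The proof takes the rest of this section, in which ``constant'' means depending only on the local system. We first rewrite \eqref{eq:local} as inequalities between set functions evaluated at the same set. Then we give these inequalities the shape of supermodularity, merge all the set functions into one, and finally raise the order from $2$ to $k$.

\subsection{From configurations to set functions}
Let $M=\{0,\ldots,r\}\times\ZZ_N\times\{1,\ldots,b\}$, and let the {\it register} $M_s$ consist of the points with first coordinate $s$. A subset $K\subseteq M$ is the same as a list of configurations $K^0,\ldots,K^r$, one for each register.

A {\it block system} has finitely many unknowns $X:\wp(M)\to\RR$ and finitely many homogeneous linear inequalities among them, with integer coefficients. Each unknown $X$ comes with:
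\begin{itemize}
\item a family of subsets of $M$, called {\it anchors}, which contains $\emptyset$ and $M$;
\item a family of subsets of $M$, called {\it splitters}, which is closed under complement and generates a partition $\Pi_X$;
\item a prescribed value $\hat X(K)$ at each anchor and at each splitter, such that for every splitter $P$
\begin{equation}
\label{eq:split}
\hat X(P)+\hat X(M\setminus P)=\hat X(\emptyset)+\hat X(M).
\end{equation}
\end{itemize}
In a {\it solution}, each $X$ is $\Pi_X$-additive and takes the prescribed values at its anchors, and the inequalities hold at every $K\subseteq M$. A solution is {\it exact} if the prescribed values are also taken at the splitters.

Let the {\it window} $W_j$ consist of the points in cells $j-1,j,j+1$ of all registers. For $\rho\in\{0,1,2\}$, the $2^\ell$ windows with $j\equiv\rho\pmod3$ partition $M$. This partition is generated by only $\ell$ sets $P_{\rho1},\ldots,P_{\rho\ell}$, where $P_{\rho\beta}$ is the union of those windows for which the $\beta$th binary digit of $\lfloor j/3\rfloor$ is $1$. Call $K\subseteq M$ {\it periodic} if it is invariant under the shift by three cells. The number of periodic sets is constant, and every subset of a window is the trace of exactly one of them.

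The block system $\B(\bt)$ has two kinds of unknowns.

The first kind compares registers window by window, as in Cook's tableau \cite{cook}. For $1\le s\le r$ and $\rho\in\{0,1,2\}$, the unknowns $G_{s\rho}$ and $H_{s\rho}$ stand for the functions
\begin{equation}
\label{eq:GH}
K\mapsto|\{j\equiv\rho: K^s_j\ne K^0_j\}|\qquad\mbox{and}\qquad K\mapsto|\{j\equiv\rho: K^s_j\ne(\tau_sK^0)_j\}|.
\end{equation}
Their anchors are all periodic sets, their splitters are the sets $P_{\rho\beta}$ and their complements, and their prescribed values are given by \eqref{eq:GH}.

The second kind carries the solution. For $1\le i\le p$ and $0\le s\le r$, the unknown $U_{is}$ stands for $K\mapsto u_i(K^s)$. Its anchors are the periodic sets with $K^s\in\{\0,\1\}$. Its splitters are $M_s$, the sets $P_{0\beta}\setminus M_s$, and their complements. Its partition thus consists of $M_s$ and the sets $W_j\setminus M_s$ with $j\equiv0$. All these anchors and splitters have prescribed value $0$. In addition, $U_{i0}$ has the anchor $K^*=(w^*,\0,\ldots,\0)$, with prescribed value $t_i$.

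The inequalities of $\B(\bt)$ say that all unknowns are non-negative, that
\begin{equation}
\label{eq:copy}
\pm(U_{is}-U_{i0})\le G_{s0}+G_{s1}+G_{s2}\qquad(1\le i\le p,\ 1\le s\le r),
\end{equation}
and that, for each matrix,
\begin{equation}
\label{eq:guard}
\sum_{i=1}^p\sum_{s=1}^rc_{is}U_{is}+\left(\sum_{i=1}^p\sum_{s=1}^r|c_{is}|\right)\sum_{s=1}^r(H_{s0}+H_{s1}+H_{s2})\ge0.
\end{equation}

\begin{lemma}
\label{lem:block}
If the local system has a solution with values in $[0,1]$ and $u(w^*)=\bt$, then $\B(\bt)$ has an exact solution with values in $[0,|M|]$. Conversely, if $\B(\bt)$ has a solution, then the local system has a solution with $u(w^*)=\bt$.
\end{lemma}
\begin{proof}
For the first claim, give each unknown the function it stands for. Additivity and the prescribed values are immediate. If $K^s=K^0$, the left side of \eqref{eq:copy} vanishes at $K$. Otherwise the right side is at least $1$. Likewise, if $K^s=\tau_sK^0$ for all $s\ge1$, then \eqref{eq:guard} is \eqref{eq:local}. Otherwise its second term outweighs the first.

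For the converse we use Lemma~\ref{lem:basic}{\it (ii)} twice. A set disjoint from $M_s$ agrees on each block of $\Pi_{U_{is}}$ with a periodic set disjoint from $M_s$, so it is a zero of $U_{is}$. By additivity, $U_{is}(K)=U_{is}(K\cap M_s)$, and we may write $U_{is}(K)=u_{is}(K^s)$.

Next, let $K^s=\tau_sK^0$. For $j\equiv\rho$, the periodic set that agrees with $K$ on $W_j$ passes the comparison at cell $j$, hence at all cells congruent to $\rho$. It is therefore a zero of $H_{s\rho}$, and so $H_{s\rho}(K)=0$. In the same way, $K^s=K^0$ implies $G_{s\rho}(K)=0$.

Now \eqref{eq:copy} at $K=(w,\ldots,w)$ shows that $u_{is}=u_{i0}$. Call this function $u_i$. Then \eqref{eq:guard} at $K=(w,\tau_1w,\ldots,\tau_rw)$ gives \eqref{eq:local}. Finally, $u_i\ge0$, and the anchors give its values at $\0$, $\1$ and $w^*$.
\end{proof}

\subsection{Reduction to squares}
A {\it square} is an ordered quadruple $(X,Y,Y',X')$ of unknowns, and it denotes the inequality $X+X'\ge Y+Y'$. A solution of a block system made of squares is {\it ordered} if every unknown is $2$-increasing and, for every square, the functions $Y-X$, $Y'-X$, $X'-Y$ and $X'-Y'$ are non-decreasing.

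We turn $\B(\bt)$ into a system of squares $\Sq(\bt)$ in two stages. Each new unknown stands for an expression in the old ones, and its prescribed values are computed from that expression. Unless stated otherwise, a new unknown has no splitters and only the anchors $\emptyset$ and $M$.

\medskip
\noindent{\it First stage.} For each unknown $X$ of $\B(\bt)$, let
$$
B_X(K)=|M|\sum_{W\in\Pi_X}|K\cap W|^2.
$$
Introduce $X^+$ and $X^-$, standing for $X+B_X$ and $B_X$, with the anchors and splitters of $X$. Introduce also $Z$, standing for the zero function, with the anchors and splitters of $G_{10}$.

After substituting $X^+-X^-$ for $X$ and repeating terms, each inequality of $\B(\bt)$ reads $Y_1+\cdots+Y_m\ge Y'_1+\cdots+Y'_m$, with every term of the form $X^\pm$. Introduce unknowns $S_j$ and $S'_j$ for the partial sums of the two sides, with $S_0=S'_0=Z$, and replace the inequality by
$$
S_j+Z=S_{j-1}+Y_j,\qquad S'_j+Z=S'_{j-1}+Y'_j\quad(1\le j\le m),\qquad S_m+Z\ge S'_m+Z.
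$$
Reading an equation as two inequalities, every constraint now has the form $X+X'\ge Y+Y'$.

\medskip
\noindent{\it Second stage.} Let $\bar m$ be the largest $m$ above, and put $\mu=2\bar m|M|^3$ and $\kappa=5\mu|M|$. The unknowns of $\Sq(\bt)$ are five copies $X^{(0)},\ldots,X^{(4)}$ of each first-stage unknown $X$, where $X^{(j)}$ stands for $K\mapsto X(K)+j\mu|K|$. The copy $X^{(2)}$ keeps the anchors and splitters of $X$, and all five copies of $Z$ keep those of $Z$. Each constraint $X+X'\ge Y+Y'$ is replaced by the three squares
\begin{equation}
\label{eq:three}
(X^{(2)},X^{(3)},Z^{(3)},Z^{(4)}),\quad(Z^{(0)},X'^{(1)},Z^{(1)},X'^{(2)}),\quad(X'^{(1)},Y^{(2)},Y'^{(2)},X^{(3)}).
\end{equation}
We also add the square $(Z^{(0)},Z^{(1)},Z^{(3)},Z^{(4)})$. Condition \eqref{eq:split} is preserved, since $B_X$ and $|K|$ are $\Pi_X$-additive.

\begin{lemma}
\label{lem:squares}
If $\B(\bt)$ has an exact solution with values in $[0,|M|]$, then $\Sq(\bt)$ has an exact ordered solution with values in $[0,\kappa]$. Conversely, if $\Sq(\bt)$ has a solution, then so does $\B(\bt)$.
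\end{lemma}
\begin{proof}
For the first claim, give each unknown the function it stands for. The first differences of an original unknown $X$ are at least $-|M|$, and those of $B_X$ are at least $|M|$. Within a block, the second differences of $X$ are at least $-2|M|$ and those of $B_X$ equal $2|M|$. Across blocks, both vanish. So all first-stage functions are $2$-increasing. They are bounded by $\mu$, hence their first differences lie in $[0,\mu]$. It follows that $X^{(j)}-Y^{(j')}$ is non-decreasing whenever $j>j'$, which gives the required order in every square. The last square in \eqref{eq:three} is the first-stage constraint, and the other squares hold with equality.

For the converse, the function $Z^{(0)}+Z^{(4)}-Z^{(1)}-Z^{(3)}$ is non-negative, is additive over the windows with $j\equiv0$, and vanishes at all periodic sets. By Lemma~\ref{lem:basic}{\it (ii)} it vanishes identically. Adding the three inequalities \eqref{eq:three} therefore gives $X^{(2)}+X'^{(2)}\ge Y^{(2)}+Y'^{(2)}$. So the functions $X^{(2)}-Z^{(2)}$ satisfy all first-stage constraints, with the zero function in the place of $Z$. Consequently the functions $(X^+)^{(2)}-(X^-)^{(2)}$ satisfy the inequalities of $\B(\bt)$. They are $\Pi_X$-additive and take the prescribed values at the anchors.
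\end{proof}

\subsection{One supermodular function}
We now make all unknowns of $\Sq(\bt)$ sections of a single function. Extra coordinates that select among several submodular functions are used in \cite[Section~3.2]{sv}. Here they must also force different sections to coincide.

Let $Q$ be a set of new points: one point $h_X$ for every unknown $X$ of $\Sq(\bt)$, and three points $x_\sigma,y_\sigma,z_\sigma$ for every square $\sigma$. Its size is constant. The {\it corners} of $\sigma=(X,Y,Y',X')$ are
$$
\{z_\sigma\},\qquad\{z_\sigma,x_\sigma\},\qquad\{z_\sigma,y_\sigma\},\qquad\{z_\sigma,x_\sigma,y_\sigma\},
$$
and they are {\it labelled} $X$, $Y$, $Y'$, $X'$, respectively. For $C\subseteq Q$, let $\psi(C)$ be $2\kappa|M|$ times the number of subsets of $C$ that have one, two or three elements and are not of the form $\{x_\sigma,y_\sigma\}$ or $\{x_\sigma,y_\sigma,z_\sigma\}$. By \eqref{eq:diff}, all first and second differences of $\psi$ are at least $2\kappa|M|$, with the exception of
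\begin{equation}
\label{eq:except}
\Delta_{\{x_\sigma,y_\sigma\}}\psi(\emptyset)=\Delta_{\{x_\sigma,y_\sigma\}}\psi(\{z_\sigma\})=0.
\end{equation}

For each unknown $X$, the {\it anchor events} are the sets $\{h_X\}\cup K$, with $K$ an anchor of $X$, and the sets $D\cup K$ and $D\cup\{h_X\}\cup K$, with $D$ a corner labelled $X$ and $K\in\{\emptyset,M\}$. The {\it splitting events} are the sets $\{h_X\}\cup K$, with $K$ a splitter of $X$. Each of these events has the form $C\cup K$ with $C\subseteq Q$, and we prescribe for it the value
$$
\hat f(C\cup K)=\psi(C)+\hat X(K).
$$

\begin{lemma}
\label{lem:merge}
The following statements hold:
\begin{description}
\item[\it (i)] Suppose $\Sq(\bt)$ has an exact ordered solution with values in $[0,\kappa]$. Then some $2$-increasing $f$ on $\wp(Q\cup M)$ agrees with $\hat f$ at all anchor and splitting events. Moreover, $f$ vanishes on $\wp(M)$, each map $K\mapsto f(\{h_X\}\cup K)$ is $\Pi_X$-additive, and $f(Q\cup M)=\psi(Q)+\kappa|M|$.
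\item[\it (ii)] Suppose a supermodular $f$ on $\wp(Q\cup M)$ agrees with $\hat f$ at all anchor events and satisfies, for every $X$ and every splitter $P$ of $X$,
\begin{equation}
\label{eq:modular}
f(\{h_X\}\cup M)+f(\{h_X\})-f(\{h_X\}\cup P)-f(\{h_X\}\cup(M\setminus P))=0.
\end{equation}
Then $\Sq(\bt)$ has a solution.
\end{description}
\end{lemma}
\begin{proof}
{\it (i)} For $C\subseteq Q$, define $F_C:\wp(M)\to[0,\kappa|M|]$ as follows:
\begin{enumerate}
\item $F_C=X$ if $C=\{h_X\}$, or if there is a corner $D$ labelled $X$ such that $C=D$ or $h_X\in C\subseteq D\cup\{h_X\}$;
\item $F_C=0$ if $C\subseteq\{x_\sigma,y_\sigma\}$ for some $\sigma$;
\item $F_C(K)=\kappa|K|$ otherwise.
\end{enumerate}
These cases do not conflict. Every $F_C$ is $2$-increasing, with first differences at most $\kappa$.

We claim that $F_{C'}-F_C$ is non-decreasing whenever $C\subseteq C'$. This is clear if $C'$ falls under case~3. If $C'$ falls under case~2, so does $C$. If $C'$ falls under case~1 with unknown $X$, then $F_C$ is $0$, or $X$, or the label of a corner contained in a corner labelled $X$. The claim then follows because the solution is ordered.

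Put $f(C\cup K)=\psi(C)+F_C(K)\ge0$. First and second differences in points of $M$ are non-negative. Second differences in one point of $M$ and one point of $Q$ are non-negative by the claim. In a first or second difference in points of $Q$, the functions $F_C$ contribute at least $-2\kappa|M|$, which $\psi$ compensates except in the two cases \eqref{eq:except}. In the first of these, the four functions $F_C$ vanish. In the second, their contribution is $X+X'-Y-Y'\ge0$, where $\sigma=(X,Y,Y',X')$. So $f$ is $2$-increasing, and the other properties are read off the definition.

{\it (ii)} Put $X(K)=f(\{h_X\}\cup K)-\psi(\{h_X\})$. This function takes the prescribed values at its anchors, and it is $\Pi_X$-additive by Lemma~\ref{lem:basic}{\it (i)}.

Let $D$ be a corner labelled $X$, let $C'=D\cup\{h_X\}$, and let $C$ be either $D$ or $\{h_X\}$. The map $K\mapsto f(C'\cup K)-f(C\cup K)$ is non-decreasing, and it equals $\psi(C')-\psi(C)$ at both $\emptyset$ and $M$. It is therefore constant. Comparing the two choices of $C$, we get
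$$
f(D\cup K)=\psi(D)+X(K)\qquad\mbox{for every }K\subseteq M.
$$
In view of \eqref{eq:except}, the inequality $\Delta_{\{x_\sigma,y_\sigma\}}f(\{z_\sigma\}\cup K)\ge0$ is now exactly the inequality of the square $\sigma$ at $K$.
\end{proof}

\subsection{Raising the order of monotonicity}
The function $f$ just built may have negative differences of order three and more. We hide them behind a known function $g$, in such a way that $f$ can be recovered as a difference of order $k-2$.

For non-empty $C'\subseteq Q$, let $\Pi(C')=\Pi_X$ if $C'=\{h_X\}$, and $\Pi(C')=\{M\}$ otherwise. Put $\Lambda=2^k(\psi(Q)+\kappa|M|)$ and, for $C\subseteq Q$ and $K\subseteq M$,
$$
g(C\cup K)=\Lambda\sum_{\emptyset\ne C'\subseteq C}\ \sum_{W\in\Pi(C')}(1+|K\cap W|)^k.
$$
The power counts the $k$-tuples whose entries are points of $K\cap W$ or a dummy symbol. Hence $m_g\ge0$, and $m_g(C'\cup K')\ge\Lambda$ whenever $C'\ne\emptyset$, $|K'|\le k$ and $K'$ lies in one block of $\Pi(C')$.

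Let $V$ be a set of $k-2$ new points, and let $\Omega=V\cup Q\cup M$. The family of Theorem~\ref{th:encoding} consists of the following events. We list their values before division by $q$.
\begin{center}
\begin{tabular}{l|l|l}
Event & Range & Value\\
\hline
$V\cup S$ & $S$ an anchor or splitting event & $\hat f(S)+|V|\,g(S)$\\
$(V\setminus\{v\})\cup S$ & $S$ an anchor event, $v\in V$ & $g(S)$\\
$\Omega\setminus\{v,v'\}$ & $v,v'\in V$, $v\ne v'$ & $0$\\
$\Omega$ & & $q=\psi(Q)+\kappa|M|+|V|\,g(Q\cup M)$
\end{tabular}
\end{center}

\begin{lemma}
\label{lem:order}
If there is a function $f$ with all the properties in Lemma~\ref{lem:merge}(i), then some $k$-increasing $\nu$ on $\wp(\Omega)$ with $\nu(\emptyset)=0$ takes the values in the table. Conversely, if some $k$-increasing $\nu$ takes these values, then there is a function $f$ satisfying the hypotheses of Lemma~\ref{lem:merge}(ii).
\end{lemma}
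\begin{proof}
We first show that $f+g$ is $k$-increasing. Take disjoint $A,S\subseteq Q\cup M$ with $|A|\le k$, and let $C=(A\cup S)\cap Q$. If $C=\emptyset$, then $\Delta_Af(S)=0$, because $f$ vanishes on $\wp(M)$. If $C=\{h_X\}$ and $A$ meets two blocks of $\Pi_X$, then $\Delta_Af(S)=0$ by additivity. In every other case, \eqref{eq:diff} gives
$$
\Delta_Ag(S)\ge m_g(C\cup(A\cap M))\ge\Lambda\ge|\Delta_Af(S)|.
$$

Define $\nu$ through its M\"obius inverse. For $B\subseteq Q\cup M$ and $v\in V$, put
$$
m_\nu(V\cup B)=m_f(B),\qquad m_\nu((V\setminus\{v\})\cup B)=m_g(B),
$$
and let $m_\nu$ vanish elsewhere. Then $\nu(\emptyset)=0$ and $\nu$ takes the values in the table. Take disjoint $A,S\subseteq\Omega$ with $|A|\le k$, and put $A_0=A\setminus V$ and $S_0=S\setminus V$. If $V\not\subseteq A\cup S$, only masses $m_g(B)$ contribute to $\Delta_A\nu(S)$, so it is non-negative. If $V\subseteq A\cup S$, then
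$$
\Delta_A\nu(S)=\Delta_{A_0}f(S_0)+|V\setminus A|\,\Delta_{A_0}g(S_0).
$$
When $V\not\subseteq A$, this is non-negative because $f+g$ and $g$ are $k$-increasing. When $V\subseteq A$, it is non-negative because $|A_0|\le2$.

For the converse, $\nu$ is non-negative and non-decreasing, so it vanishes on every set that misses two points of $V$. Hence, for $S\subseteq Q\cup M$,
$$
f(S):=\Delta_V\nu(S)=\nu(V\cup S)-\sum_{v\in V}\nu((V\setminus\{v\})\cup S).
$$
This function agrees with $\hat f$ at the anchor events. It is supermodular, since its second differences are differences of order $k$ of $\nu$.

It remains to check \eqref{eq:modular}. Fix $X$ and a splitter $P$. For $V'\subseteq V$, let $J(V')$ be the left side of \eqref{eq:modular} with $S\mapsto\nu(V'\cup S)$ in the place of $f$. By the table, by \eqref{eq:split} and by the $\Pi_X$-additivity of $K\mapsto g(\{h_X\}\cup K)$, we have $J(V)=0$. This settles the case $k=2$. In general, adding the points of $P$ and of $M\setminus P$ one at a time writes $J(V')$ as a sum of terms $\Delta_{\{a,a'\}}\nu(V'\cup\{h_X\}\cup K)$, where $a$, $a'$ and $K$ do not depend on $V'$. For $k\ge3$, these terms are non-negative and non-decreasing in $V'$. So $0\le J(V')\le J(V)=0$ for all $V'$, and \eqref{eq:modular} follows by linearity.
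\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:encoding}]
Statement {\it (i)} follows from the first parts of Lemmas~\ref{lem:block}, \ref{lem:squares}, \ref{lem:merge} and~\ref{lem:order}, since $\nu/q$ is a $k$-monotone capacity. Statement {\it (ii)} follows from their second parts, taken in the reverse order.

The numbers of unknowns, squares and anchors are constant, and there are $O(\ell)$ splitters. So the table has $O(\ell+k^2)$ events. The parameter $t_i$ enters only the value of $V\cup\{h_X\}\cup K^*$ for $X=(U_{i0}^+)^{(2)}$, and it does so with coefficient $1$. All other terms are integers. Since $|M|=O(2^\ell)$, we have $q\le2^{O(k\ell)}$. Note also that $\bd(\bt)\in[0,1]^n$ whenever $\bt\in[0,1]^p$.

For the last statement, code the points of $\Omega$ by truth assignments, writing the cell $j$ of a point of $M$ as $j\bmod3$ together with the $\ell$ binary digits of $\lfloor j/3\rfloor$. Subsets of $V\cup Q$ can be listed. Within $M$, membership in a periodic set or in a register depends on a constant number of variables. Membership in $P_{\rho\beta}$ is one binary digit of $\lfloor j/3\rfloor+\delta$ modulo $2^\ell$, where $\delta\in\{-1,0,1\}$ is determined by $\rho$ and $j\bmod3$, and such a digit has a formula with $O(\ell)$ literals. The set $K^*$ differs from a periodic set in at most $\ell$ cells. Unused truth assignments do not affect $k$-coherence: since $\Omega$ is assessed with value $1$, a capacity can be restricted to $\Omega$, or extended from it by $S\mapsto\nu(S\cap\Omega)$.

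Finally, every sum over blocks that occurs in a prescribed value has at most three distinct terms. Indeed, a periodic set has the same trace on all windows of a partition, each $P_{\rho\beta}$ contains exactly half of the windows with $j\equiv\rho$, and $K^*$ lies in one block. So all the integers are computable in polynomial time.
\end{proof}

\section{The size and the complexity of coherence conditions}
\label{sec:size}
We apply Theorem~\ref{th:encoding} to local maps that simulate one-tape Turing machines, in the usual way. Code the possible contents of a cell (a tape symbol, together with the state if the head is there) by elements of some $\Sigma=\{0,1\}^b$ other than the all-zero and the all-one strings. A machine that halts without accepting is made to idle.

The rule outputs the all-zero string if one of its three arguments is that string or carries the accepting state. Otherwise, if the arguments are three codes with at most one head, it updates the middle cell as the machine does. In all remaining cases it leaves the middle cell unchanged. The resulting local map fixes $\0$ and $\1$. It follows any computation that fits in $N$ cells until the accepting state is entered. From then on zeros spread, and $\0$ is reached within $N$ steps.

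\subsection{Betting schemes, penalty criteria and linear systems}

\begin{theorem}
\label{th:size}
There is an absolute constant $c>0$ such that, for all integers $n$ and $k$ with $2\le k\le c\sqrt n$, some family $\F$ of at most $n$ events satisfies the following statements:
\begin{description}
\item[\it (i)] every betting scheme for $k$-coherence on $\F$ has at least $2^{2^{2^{cn}}}$ outcomes;
\item[\it (ii)] every penalty criterion for $k$-coherence on $\F$ has at least $2^{2^{2^{cn}}}$ outcomes;
\item[\it (iii)] every linear system for $k$-coherence on $\F$ has size at least $2^{2^{cn}}$.
\end{description}
\end{theorem}

By Proposition~\ref{prop:upper}{\it (iii)}, these bounds are optimal up to the value of $c$. The proof doubles the number of edges of a polygon at every step of a long computation. Doubling by repeated folding is the idea of Ben-Tal and Nemirovski \cite{bn}, and the recursion for the parabola that we use appears in \cite{yarotsky}.

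\begin{proof}
Let $\theta(x)=\min\{2x,2-2x\}$ on $[0,1]$, and let $\varphi_m$ be the piecewise linear interpolant of $x(1-x)$ at the multiples of $2^{-m}$. Then $\varphi_0=0$ and
\begin{equation}
\label{eq:tent}
4\varphi_{m+1}(x)=\theta(x)+\varphi_m(\theta(x)).
\end{equation}
Indeed, both sides are affine between consecutive multiples of $2^{-m-1}$, and at those points the right side is $\theta(x)(2-\theta(x))=4x(1-x)$. Moreover, $x+\varphi_m(x)$ is non-decreasing, since it interpolates $2x-x^2$.

Fix a machine that, started on a string of zeros between two markers, counts in binary until overflow and then accepts. Let $\tau$ be its local map, and let $w^*$ be its initial configuration with a counter of $2^\ell$ digits. Put $w^j=\tau^jw^*$, and let $T$ be the last index with $w^T\ne\0$. Then $T\ge2^{2^\ell}$. The configurations $w^0,\ldots,w^T$ are distinct and differ from $\1$, since otherwise $\0$ would never be reached.

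Consider the local system whose maps are $\tau$ and the identity, and whose inequalities are
\begin{align*}
u_1(\tau w)&\le2u_1(w),&4u_2(w)&\le u_1(\tau w)+u_2(\tau w),\\
u_1(\tau w)&\le2u_3(w)-2u_1(w),&u_3(\tau w)&\le u_3(w).
\end{align*}
Let $\gamma$, $\F$ and $\bd(\bt)$ be given by Theorem~\ref{th:encoding}, and put
$$
\Gamma=\{(x,y)\in\RR^2:\bd(x,y,1)\in\Coh_k(\F)\}.
$$

We first show that $\Gamma$ lies under the graph of $\varphi_T$. If $(x,y)\in\Gamma$, some solution has $u(w^*)=(x,y,1)$. Put $x_j=u_1(w^j)$ and $y_j=u_2(w^j)$. Since $u_3(w^j)\le1$ and $u_1\ge0$, we have $0\le x_j\le1$ and $x_{j+1}\le\theta(x_j)$. Since $w^{T+1}=\0$, we have $y_T\le0=\varphi_0(x_T)$. Backward induction and \eqref{eq:tent} give
$$
4y_j\le x_{j+1}+\varphi_{T-j-1}(x_{j+1})\le\theta(x_j)+\varphi_{T-j-1}(\theta(x_j))=4\varphi_{T-j}(x_j).
$$
Thus $0\le x\le1$ and $y\le\varphi_T(x)$.

Next we show that $\Gamma$ contains the graph. Given $x\in[0,1]$, put $x_j=\theta^j(x)$ and
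$$
u(w^j)=(x_j,\varphi_{T-j}(x_j),1)\qquad(0\le j\le T).
$$
Let $u$ vanish at $\0$ and $\1$, and put $u(w)=(\frac12,0,1)$ at all other configurations. The inequalities hold at $w^j$ for $j<T$ by \eqref{eq:tent}, and at $w^T$ because $\varphi_0=0$. They are trivial at the fixed points $\0$ and $\1$. Elsewhere they only require $u(\tau w)\in[0,1]^3$. So $u$ is a solution with values in $[0,1]$, and $(x,\varphi_T(x))\in\Gamma$.

It follows that the $2^T+1$ interpolation points are extreme points of $\Gamma$. Each of their images lies in the relative interior of some face of $\Coh_k(\F)$. These faces are distinct: otherwise the segment between two of the images could be prolonged in both directions inside the polytope, and the two points would not be extreme in $\Gamma$. So $\Coh_k(\F)$ has more than $2^T$ non-empty faces.

Now take $\ell=\lfloor n/(2\gamma)\rfloor$ and $c^2\le1/(2\gamma)$, so that $\F$ has at most $\gamma(\ell+k^2)\le n$ events. By Lemma~\ref{lem:faces}, every linear system has size at least $T$, and $\Coh_k(\F)$ has at least $2^{T/(n+1)}$ vertices. The assumption $2\le c\sqrt n$ forces $n\ge4/c^2$. Hence, if $c$ is small enough, we have $\ell\ge1$ and $T/(n+1)\ge2^{2^{cn}}$. Proposition~\ref{prop:equiv} completes the proof.
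\end{proof}

Walley's scheme for lower probabilities \cite{walley} differs from de~Finetti's in that at most one stake may be negative. No restriction of this kind brings $k$-coherence back to a single exponential. A {\it sign pattern} is a vector $\varepsilon\in\{-1,0,1\}^{|\F|}$, and it allows the stakes with $\lambda_i=\varepsilon_i|\lambda_i|$ for all $i$.

\begin{corollary}
Let $n$, $k$ and $\F$ be as in Theorem~\ref{th:size}. Suppose the $k$-coherent assessments are exactly those that satisfy \eqref{eq:fair}, for a finite set $\R$ of outcomes and for all stakes allowed by a given set of sign patterns. Then $3^n(|\R|+n)+2n\ge2^{2^{cn}}$.
\end{corollary}
\begin{proof}
By Farkas' lemma, \eqref{eq:fair} holds for all stakes allowed by $\varepsilon$ if and only if some $\be\in\conv(\R)$ has $\varepsilon_i(e_i-d_i)\ge0$ for all $i$. This takes at most $|\R|+n$ inequalities for each pattern. At most $2n$ more say that $\bd$ is an assessment. Apply Theorem~\ref{th:size}{\it (iii)}.
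\end{proof}

The same family shows what happens to inference, that is, to the interval of coherent values of a further event. For belief functions, the endpoints of this interval come from a $0$--$1$ system with $n+1$ equations. By Cramer's rule, their denominators exceed the common denominator of the data by a factor of at most $(n+1)!$.

\begin{corollary}
Fix a finite $k\ge2$. For all large $n$, there are a $k$-coherent assessment on fewer than $n$ events, with a common denominator at most $2^{O(n)}$, and a further event whose largest $k$-coherent value has denominator at least $2^{2^{2^{cn}}}$ in lowest terms.
\end{corollary}
\begin{proof}
In the proof of Theorem~\ref{th:size}, take $x=\frac13$ and leave out the only event whose value depends on $y$. Its largest $k$-coherent value is $(a_2+\varphi_T(\frac13))/q$. The point $\frac13$ divides its interpolation interval in the ratio $1:2$ or $2:1$, so $\varphi_T(\frac13)=\frac29(1-4^{-T})$. Hence the denominator is divisible by $2^{2T-1}$.
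\end{proof}

\subsection{Checking coherence}
In the logical setting of \cite{fhm,hp}, the states are the truth assignments to finitely many propositional variables. An assessment is an explicit list of formulas, each with a rational value written in binary. Recall that 2-EXPTIME is the class of problems solvable in time $2^{2^{\mathrm{poly}}}$. By \cite{cks}, it coincides with the class of problems accepted by alternating machines in exponential space.

\begin{theorem}
\label{th:complexity}
For every fixed finite $k\ge2$, deciding whether an assessment on propositional formulas is $k$-coherent is 2-EXPTIME-complete under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
The atoms can be found by enumerating truth assignments. The linear system of Proposition~\ref{prop:upper}{\it (iii)} can then be written down in doubly exponential time, and solved in time polynomial in its length \cite{schrijver}.

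For hardness, take a problem in 2-EXPTIME. Its complement is accepted by a one-tape alternating machine with binary branching that uses at most $2^\ell$ cells, where $\ell$ is a polynomial in the length of the input and exceeds that length. We may describe every step as follows. A first player chooses a bit $a$, a second player chooses a bit $a'$, and the machine makes the move determined by $(a,a')$. Existential states ignore $a'$, and universal states ignore $a$. The input is accepted exactly when the first player can force the accepting state.

Let $\tau_{aa'}$ be the four corresponding local maps, and let $w^*$ be the initial configuration, which is constant outside its first $\ell$ cells. With these maps and the identity, form the local system
$$
u(w)\le u(\tau_{a0}w)+u(\tau_{a1}w)\qquad(a=0,1)
$$
in one unknown $u$. Let $\mathcal{W}$ be the least set that contains $\0$ and $\1$, and contains $w$ whenever it contains both $\tau_{a0}w$ and $\tau_{a1}w$ for some $a$. By induction, every solution vanishes on $\mathcal{W}$. On the other hand, the indicator of the complement of $\mathcal{W}$ is a solution.

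The set $\mathcal{W}$ consists of the configurations from which the first player can force $\0$ or $\1$. A play from $w^*$ avoids both until the accepting state is entered, and afterwards it reaches $\0$ whatever the players do. So $w^*\in\mathcal{W}$ exactly when the machine accepts. By Theorem~\ref{th:encoding}, the assessment $\bd(1)$ can be computed in polynomial time, and it is $k$-coherent exactly when the machine does not accept.
\end{proof}

By the time hierarchy theorem, the problem is not in EXPTIME. In particular, it is neither in NP nor in coNP.

\section{Conclusions}
The equivalence between consistency, absence of Dutch books and absence of a uniformly smaller penalty survives when the axioms of Dempster-Shafer theory are truncated at a finite order $k\ge2$. Its operational content does not. On suitable families of $n$ events, and for all orders up to a constant multiple of $\sqrt n$, betting schemes and penalty criteria need triply exponentially many outcomes, and linear systems need doubly exponentially many inequalities. For each fixed order, checking coherence on propositional formulas is 2-EXPTIME-complete. Belief functions, which are more special, and coherent lower probabilities, which are more general, both escape these obstacles. This is a practical reason to prefer either of them when the assessed events are arbitrary.

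Our results concern exact coherence in the worst case, and we have not tried to optimize the constant $c$. They do not exclude simple conditions on structured families of events, or up to a fixed numerical tolerance. We also leave open the range $c\sqrt n<k<n$, within which the number of outcomes must fall from a triple exponential to at most $2^n$.

\begin{thebibliography}{99}

\bibitem{bn}
A.~Ben-Tal and A.~Nemirovski.
\newblock On polyhedral approximations of the second-order cone.
\newblock {\em Mathematics of Operations Research}, 26(2):193--205, 2001.

\bibitem{bk}
U.~Bhaskar and G.~Kumar.
\newblock Partial function extension with applications to learning and property testing.
\newblock arXiv:1812.05821, 2018.

\bibitem{cks}
A.K. Chandra, D.C. Kozen, and L.J. Stockmeyer.
\newblock Alternation.
\newblock {\em Journal of the ACM}, 28(1):114--133, 1981.

\bibitem{cj}
A.~Chateauneuf and J.-Y. Jaffray.
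\newblock Some characterizations of lower probabilities and other monotone capacities through the use of M\"obius inversion.
\newblock {\em Mathematical Social Sciences}, 17(3):263--283, 1989.

\bibitem{choquet}
G.~Choquet.
\newblock Theory of capacities.
\newblock {\em Annales de l'Institut Fourier}, 5:131--295, 1953.

\bibitem{cook}
S.A. Cook.
\newblock The complexity of theorem-proving procedures.
\newblock In {\em Proceedings of STOC 1971}, pages 151--158, 1971.

\bibitem{dctm}
G.~de~Cooman, M.C.M. Troffaes, and E.~Miranda.
\newblock $n$-Monotone exact functionals.
\newblock {\em Journal of Mathematical Analysis and Applications}, 347(1):143--156, 2008.

\bibitem{definetti}
B.~de~Finetti.
\newblock {\em Theory of Probability 1--2}.
\newblock John Wiley \& Sons, 1975.

\bibitem{fhm}
R.~Fagin, J.Y. Halpern, and N.~Megiddo.
\newblock A logic for reasoning about probabilities.
\newblock {\em Information and Computation}, 87(1--2):78--128, 1990.

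\bibitem{hp}
J.Y. Halpern and R.~Pucella.
\newblock A logic for reasoning about upper probabilities.
\newblock {\em Journal of Artificial Intelligence Research}, 17:57--81, 2002.

\bibitem{hannula}
M.~Hannula.
\newblock Information inequality problem over set functions.
\newblock arXiv:2309.11818, 2023.

\bibitem{hs}
P.J. Huber and V.~Strassen.
\newblock Minimax tests and the Neyman-Pearson lemma for capacities.
\newblock {\em The Annals of Statistics}, 1(2):251--263, 1973.

\bibitem{jaffray}
J.-Y. Jaffray.
\newblock Coherent bets under partially resolving uncertainty and belief functions.
\newblock {\em Theory and Decision}, 26(2):99--105, 1989.

\bibitem{mmv}
I.~Montes, E.~Miranda, and P.~Vicig.
\newblock 2-Monotone outer approximations of coherent lower probabilities.
\newblock {\em International Journal of Approximate Reasoning}, 101:181--205, 2018.

\bibitem{paris}
J.B. Paris.
\newblock A note on the Dutch book method.
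\newblock In {\em Proceedings of ISIPTA 2001}, pages 301--306, 2001.

\bibitem{pv}
D.~Petturiti and B.~Vantaggi.
\newblock How to assess coherent beliefs: A comparison of different notions of coherence in Dempster-Shafer theory of evidence.
\newblock arXiv:2105.10546, 2021.

\bibitem{schmeidler}
D.~Schmeidler.
\newblock Subjective probability and expected utility without additivity.
\newblock {\em Econometrica}, 57(3):571--587, 1989.

\bibitem{schrijver}
A.~Schrijver.
\newblock {\em Theory of Linear and Integer Programming}.
\newblock John Wiley \& Sons, 1986.

\bibitem{sv}
C.~Seshadhri and J.~Vondr\'ak.
\newblock Is submodularity testable?
\newblock {\em Algorithmica}, 69(1):1--25, 2014. arXiv:1008.0831.

\bibitem{shafer}
G.~Shafer.
\newblock {\em A Mathematical Theory of Evidence}.
\newblock Princeton University Press, 1976.

\bibitem{walley-lp}
P.~Walley.
\newblock Coherent lower (and upper) probabilities.
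\newblock Technical Report~22, Department of Statistics, University of Warwick, 1981.

\bibitem{walley}
P.~Walley.
\newblock {\em Statistical Reasoning with Imprecise Probabilities}.
\newblock Chapman and Hall, 1991.

\bibitem{yarotsky}
D.~Yarotsky.
\newblock Error bounds for approximations with deep ReLU networks.
\newblock {\em Neural Networks}, 94:103--114, 2017.

\end{thebibliography}

\end{document}
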